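# Computing the Matrix Fractional Power without Knowing the Condition Number: Optimality of the Double Exponential Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature formulas for $A^\alpha$, $0<\alpha<1$, are studied for Hermitian positive definite matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. The rational function of degree $n$ with the smallest relative error depends on $\kappa$. We ask how many abscissas a single formula needs in order to attain this error for all $\kappa$ at once, up to a sufficiently large constant factor. The answer is $n\log n+O(n)$, and the lower bound covers all complex rational functions. On the range $\kappa\ge200$, this count is attained by the double exponential (DE) formula with mesh size $2/n$. If only the shifts are fixed and the weights may depend on $\kappa$, the answer becomes $n\log n-n\log\log\log n+O(n)$. On a fixed bounded range $\kappa\le\kappa_1$, a single formula needs $(R+o(1))n$ abscissas, where $R=\log\log\kappa_1+O(1)$ is given exactly in terms of elliptic integrals.

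## 1 Introduction

This paper concerns the power $A^\alpha$ of a Hermitian positive definite (HPD) matrix, where $0<\alpha<1$. An $m$-point quadrature formula for

$$A^\alpha=\frac{\sin(\alpha\pi)}{\pi}\int_0^\infty t^{\alpha-1}A(tI+A)^{-1}\,dt \tag{1.1}$$

returns $r(A)$ with $r(\lambda)=\sum_{j=1}^m c_j\lambda/(\lambda+t_j)$, at the cost of $m$ shifted linear systems. We call the formula *positive* if the weights $c_j$ are positive and the shifts $t_j$ are positive and distinct. It belongs to the set $\mathcal R_m$ of complex rational functions of degree at most $m$. Define

$$\delta_r(s)=|1-e^{-\alpha s}r(e^s)|,\qquad \mathcal E(r,L)=\sup_{|s|\le L}\delta_r(s),\qquad E_n(L)=\inf_{r\in\mathcal R_n}\mathcal E(r,L).$$

If the spectrum of $A$ lies in $[e^{-L},e^L]$, then $\|r(A)\boldsymbol b-A^\alpha\boldsymbol b\|_2\le\mathcal E(r,L)\|A^\alpha\boldsymbol b\|_2$ for every vector $\boldsymbol b$. When the extreme eigenvalues have product $1$, we may take $L=\frac12\log\kappa$, where $\kappa$ is the condition number.

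Tatsuoka, Sogabe, Miyatake, Kemmochi, and Zhang [16] applied the DE formula [15] to (1.1) and compared its convergence speed with that of two Gauss–Jacobi formulas. None of the three changes of variables depends on $\kappa$, and the fastest formula changes as $\kappa$ grows [16, Fig. 2]. This raises the following question: *can one formula be nearly best for every condition number, and how large must it be?*

To state the question precisely, fix $\Theta\ge1$ and an interval $\mathcal J\subset(0,\infty)$ of values of $L$, and consider the requirement

$$\mathcal E(r,L)\le\Theta E_n(L). \tag{1.2}$$

Let $M_n(\mathcal J)$ be the least $m$ such that one $r\in\mathcal R_m$ satisfies (1.2) for all $L\in\mathcal J$. Let $S_n(\mathcal J)$ be the least $m$ for which there is one polynomial $q$ of degree at most $m$ with the following property: for each $L\in\mathcal J$, some $r=p_L/q$ with $\deg p_L\le m$ satisfies (1.2). Thus $M_n$ fixes both shifts and weights, whereas $S_n$ fixes only the shifts, as in a rational Krylov method with prescribed poles.

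In this paper, we obtain three results as $n\to\infty$. In the first two, $\mathcal J$ is unbounded and $\Theta$ is at least a constant $\Theta_0$ depending only on $\alpha$.

1. $M_n(\mathcal J)=n\log n+O(n)$. On the range $\kappa\ge200$, the DE formula attains this count (Theorems 4.1 and 4.2).
2. $S_n(\mathcal J)=n\log n-n\log\log\log n+O(n)$ (Theorem 5.1).
3. For fixed $L$ and any $\Theta\ge1$, the ratio $M_n((0,L])/n$ tends to an explicit number $R(L)$, which does not depend on $\alpha$ or $\Theta$ (Theorem 6.1).

Hence, the logarithm in the DE error bound $\exp(-cm/\log m)$ is the price of serving all condition numbers with one formula, and the DE formula pays this price with the best leading constant. The lower bounds concern shifts chosen in advance. They do not cover methods that choose the shifts after examining $A$.

When $L$ is known, the theory is well developed. Gonchar [7] determined the geometric rate of $E_n(L)$, and Beckermann, Bisch, and Luce [3] gave explicit bounds on the relative error. Conformal-map quadrature [8] and the poles in [4, 10] are also tailored to a given interval. These results optimize for one interval at a time.

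For the DE formula, upper bounds and error estimates for fractional powers are given in [1, 13, 16]. Rieder [13] showed that a DE scheme benefits from smooth data without being tuned to it. Okayama and Setogawa [12] recently proposed, for the matrix logarithm, a DE formula whose mesh and truncation are independent of $A$; our parameters have the same form as theirs. Sugihara's near-optimality theorem [14] concerns the worst case in a weighted Hardy space on a fixed strip. It does not give a lower bound for the particular integrands in (1.1), which admit geometric convergence for each fixed $L$. We are not aware of earlier lower bounds for the simultaneous problem. Our use of Blaschke products and logarithmic averages follows ideas of Newman [11], Gonchar [7], Ganelius [6], and Andersson [2].

Section 2 recalls the results for known $L$, and Section 3 derives two lower bounds on the error. Sections 4, 5, and 6 prove the three results above, and Section 7 concludes the paper.

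**Notation:** The letter $C$ denotes positive constants that may change from line to line. Unless otherwise stated, they depend only on $\alpha$. In statements about $M_n$ and $S_n$, constants may also depend on $\Theta$ and $\mathcal J$. We write $\Omega=\mathbb C\setminus(-\infty,0]$, and $*$ denotes convolution on $\mathbb R$.

## 2 Rational approximation for a known condition number

Let $\mathsf K(\ell)$ be the complete elliptic integral of the first kind with modulus $\ell$, and let $\mathsf K'(\ell)=\mathsf K(\sqrt{1-\ell^2})$. The optimal convergence speed on $[e^{-L},e^L]$ is

$$\Phi(L)=2\pi\,\mathsf K(e^{-L})/\mathsf K'(e^{-L}).$$

This function is decreasing, and $\Phi(L)=2\log(1/L)+O(1)$ as $L\to0$. The classical bounds for the Grötzsch modulus [9, Sect. II.2] give

$$\frac{\pi^2}{L+\log4}\le\Phi(L)\le\frac{\pi^2}{L+2\log\bigl(1+\sqrt{1-e^{-2L}}\bigr)}\le\frac{\pi^2}{L}. \tag{2.1}$$

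We also use the kernels

$$G(s)=2\log\coth(|s|/4),\qquad G_T=\min\{G,T\}\quad(T>0).$$

Here $G(s-t)/2$ is the Green function of $\Omega$ at $(e^s,e^t)$, and $\int_{\mathbb R}G=2\pi^2$.

Applying the results of [3] to the Markov function $\lambda^{\alpha-1}$ and multiplying by $\lambda$, we have the following.

**Theorem 2.1** (see [3, Thm. 2.1 and Cor. 2.4]).

(i) For any $s_1,\dots,s_m\in\mathbb R$, rational interpolation with double nodes at the points $e^{s_j}$ gives a positive $m$-point formula $r$ such that $\delta_r(s)\le4\exp(-\sum_jG(s-s_j))$ for all $s$.

(ii) If $x=e^{-n\Phi(L)}<1/2$, then $E_n(L)\le8x/(1-2x)^2$.

Using (ii) when $x\le1/4$ and $E_n(L)\le1$ otherwise, we get

$$E_n(L)\le32e^{-n\Phi(L)}. \tag{2.2}$$

The next lemma turns a measure into a quadrature formula.

**Lemma 2.1.** Let $\nu$ be a finite positive measure on $\mathbb R$ with compact support, let $p\ge0$ be an integer, and let $m=p+\lfloor\nu(\mathbb R)\rfloor\ge1$. There is a positive $m$-point formula $r$ such that, for all $s$ and all $T>0$,

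$$\delta_r(s)\le4e^{-pG(s)}\min\{1,\ e^{T-(G_T*\nu)(s)}\}.$$

*Proof.* In Theorem 2.1(i), take $p$ points at $0$ and the points $s_j=\min\{t:\nu((-\infty,t])\ge j\}$ for $1\le j\le\lfloor\nu(\mathbb R)\rfloor$. Every open interval $X$ contains at least $\nu(X)-1$ of the latter points. Apply this to $X=\{t:G(s-t)>\tau\}$ and integrate over $0<\tau<T$. The result is $\sum_jG(s-s_j)\ge(G_T*\nu)(s)-T$. ∎

## 3 Lower bounds on the error

This section gives two lower bounds, both derived from the duality inequality in Section 3.1. The first bounds the geometric mean of the error. The second shows that a small error requires poles at every scale of the interval.

Throughout the section, $\ell=e^{-L}$, and $r\in\mathcal R_m$ has no pole in $[\ell,1/\ell]$.

### 3.1 A duality inequality

The function

$$z(w)=\frac{\ell^2-w^2}{\ell(1-w^2)}$$

maps the right half-plane $\mathbb H$ conformally onto the complement of $[\ell,1/\ell]$ in the Riemann sphere. It maps $[\ell,1]$ onto $[-\infty,0]$, and $\lambda(y)=z(iy)$ lies in $[\ell,1/\ell]$ for real $y$.

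Let $\xi_j=z(w_j)$ be the poles of $r$, counted with multiplicity and including those at infinity. There are at most $m$ of them. Put

$$B(w)=\prod_j\frac{w-w_j}{w+\overline{w_j}},\qquad\beta_0(w)=\frac{w-\ell}{w+\ell},\qquad\beta_1(w)=\frac{1-w}{1+w}.$$

**Lemma 3.1.** Let $Y$ be holomorphic in $\mathbb H$, continuous on $\overline{\mathbb H}$, positive on $(\ell,1)$, and $O(|w|^{-2})$ at infinity. Then

$$2\sin(\alpha\pi)\int_\ell^1\Bigl(\frac{\beta_0}{\beta_1}\Bigr)^{\alpha}|B|^2\,Y\,dw\le\int_{\mathbb R}\delta_r(\log\lambda(y))\,|Y(iy)|\,dy. \tag{3.1}$$

*Proof.* Let $Z(w)=\ell^{-1}(w+\ell)^2/(w+1)^2$. Then $Z^{-\alpha}$ is bounded and holomorphic in $\mathbb H$, and $|Z(iy)|=\lambda(y)$. On $(\ell,1)$ we have $|z|/Z=\beta_0/\beta_1$. Consider

$$f(w)=\bigl(z(w)^\alpha-r(z(w))\bigr)\,B(w)\overline{B(\overline w)}\,Z(w)^{-\alpha}\,Y(w).$$

The zeros of $B$ cancel the poles of $r\circ z$, so $f$ is holomorphic in $\mathbb H\setminus[\ell,1]$. It is $O(|w|^{-2})$ at infinity and $O(|w-1|^{-\alpha})$ near $1$. By Cauchy's theorem, its integral over the imaginary axis equals, up to sign, the integral of its jump across $(\ell,1)$.

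Only $z^\alpha$ has a jump, and this jump is $2i\sin(\alpha\pi)|z|^\alpha$ up to a fixed sign. This gives the left-hand side of (3.1). Since $|B|=1$ on the imaginary axis, $|f(iy)|$ is the integrand on the right-hand side. ∎

### 3.2 The geometric mean of the error

We first recall the equilibrium measures of the condenser formed by $[\ell,1/\ell]$ and $[-\infty,0]$. Write $\mathsf K=\mathsf K(\ell)$ and $\mathsf K'=\mathsf K'(\ell)$. Define a probability measure on $(\ell,1)$ and its Green potential in $\mathbb H$ by

$$d\sigma(w)=\frac{dw}{\mathsf K'\sqrt{(w^2-\ell^2)(1-w^2)}},\qquad V(\zeta)=\int\log\Bigl|\frac{\zeta+w}{\zeta-w}\Bigr|\,d\sigma(w).$$

The real part of $\int_0^\zeta[(\ell^2-w^2)(1-w^2)]^{-1/2}dw$ is harmonic in $\mathbb H\setminus[\ell,1]$. It equals $0$ on the imaginary axis and $\mathsf K$ on $[\ell,1]$, and its Laplacian is $-2\mathsf K'\sigma$. Therefore $V$ is $\pi/\mathsf K'$ times this function, and

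$$V\le\Phi(L)/2\ \text{ in }\mathbb H,\qquad V=\Phi(L)/2\ \text{ on }[\ell,1]. \tag{3.2}$$

Taking the normal derivative of $V$ on the imaginary axis gives

$$\frac1\pi\int\frac{w\,d\sigma(w)}{w^2+y^2}=\frac{1}{2\mathsf K'\sqrt{(y^2+\ell^2)(y^2+1)}}. \tag{3.3}$$

This is a probability density in $y$. Its image under $s=\log\lambda(y)$ is the measure $\omega_L=\Phi(L)\gamma_L$ on $(-L,L)$, where

$$d\gamma_L(s)=\frac{ds}{4\pi\mathsf K\sqrt{(1-e^{s-L})(1-e^{-s-L})}}.$$

We need two properties of $\gamma_L$:

$$G*\gamma_L=1\ \text{ on }[-L,L],\qquad d\gamma_L\ge\frac{ds}{2\pi^2}. \tag{3.4}$$

For the first, transplant $\Phi(L)/2-V$ to the $z$-plane. It vanishes on $\partial\Omega$, equals $\Phi(L)/2$ on $[\ell,1/\ell]$, and has Riesz measure $\omega_L$ in the variable $s$. Hence it is the Green potential of $\omega_L$ in $\Omega$. For the second, the square root in $d\gamma_L$ is at most $1-\ell$, and $\mathsf K\le\pi/(2\sqrt{1-\ell^2})$.

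**Proposition 3.1.** We have

$$\int\log\frac1{\delta_r(s)}\,d\omega_L(s)\le\Bigl(m+\frac12\Bigr)\Phi(L)+\log\frac1{\sin(\alpha\pi)}. \tag{3.5}$$

In particular,

$$E_n(L)\ge\sin(\alpha\pi)\,e^{-(n+1/2)\Phi(L)}. \tag{3.6}$$

*Proof.* For $\epsilon>0$, let $\chi(y)=(\delta_r(\log\lambda(y))^2+\epsilon^2)^{1/2}$. This function is even, positive, and smooth on $\mathbb R\cup\{\infty\}$. Hence the outer function

$$P(w)=\exp\Bigl(-\frac1\pi\int_{\mathbb R}\frac{w\log\chi(y)}{w^2+y^2}\,dy\Bigr)$$

is bounded and continuous on $\overline{\mathbb H}$, is positive for $w>0$, and satisfies $|P(iy)|=1/\chi(y)$.

Apply Lemma 3.1 with $Y=P/[(w+\ell)(w+1)]$. The right-hand side of (3.1) is at most $2\mathsf K'$. Moreover, $dw/[(w+\ell)(w+1)]=\mathsf K'\sqrt{\beta_0\beta_1}\,d\sigma$. Thus

$$\sin(\alpha\pi)\int\beta_0^{1/2+\alpha}\beta_1^{1/2-\alpha}\,|B|^2P\,d\sigma\le1.$$

We now use Jensen's inequality. By (3.2),

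$$\int\log\beta_0\,d\sigma=\int\log\beta_1\,d\sigma=-\frac{\Phi(L)}2,\qquad\int\log|B|^2d\sigma=-2\sum_jV(w_j)\ge-m\Phi(L).$$

By (3.3), $\int\log P\,d\sigma=-\frac12\int\log(\delta_r^2+\epsilon^2)\,d\omega_L$. Combining these relations and letting $\epsilon\downarrow0$ gives (3.5). Since $\omega_L$ is a probability measure, (3.6) follows. ∎

**Remark 3.1.** Proposition 3.1 shows that geometric convergence speeds must be traded against each other. For a sequence $r_m\in\mathcal R_m$, let $\phi(L)$ be the positive part of $\liminf m^{-1}\log(1/\mathcal E(r_m,L))$. If $\phi(L)>0$, then (3.5) and Fatou's lemma give $\int\phi(|s|)\,d\gamma_L\le1$. By (3.4), the area under the speed curve, plotted against $\log\kappa=2L$, is at most $2\pi^2$. This is an inequality of Newman's type [11]. The formula called GJ2 in [16] has speed $G(L)$ and attains this area. Thus, a sequence of formulas that is faster than GJ2 on one interval of condition numbers must be slower somewhere else.

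### 3.3 A local bound

Define

$$\bar G(x)=\int_{-1/2}^{1/2}G(x-t)\,dt,\qquad u_L(\xi)=\log\Bigl|\frac{\xi-\ell}{1-\ell\xi}\Bigr|.$$

We have $\int\bar G=2\pi^2$ and $\bar G(x)\le Ce^{-|x|/2}$. Because $G\in L^2(\mathbb R)$, we also have $|\bar G(x)-\bar G(x')|\le C|x-x'|^{1/2}$.

**Proposition 3.2.** For every real $v$ with $|v|\le L-1$,

$$\log\frac1{\mathcal E(r,L)}\le C+\sum_j\bar G\bigl(v-u_L(\xi_j)\bigr).$$

*Proof.* Apply Lemma 3.1 with $Y(w)=w_*/(w+w_*)^2$, where $w_*=e^{(v-L)/2}$. The right-hand side of (3.1) is at most $\pi\mathcal E(r,L)$.

On the left-hand side, substitute $w=e^{(u-L)/2}$ and keep only the part $|u-v|\le1/2$. There we have

$$\beta_0=\tanh\frac{u+L}4\ge\tanh\frac18,\qquad\beta_1\le1,\qquad Y\,dw=\frac{du}{8\cosh^2((u-v)/4)}.$$

Hence $\int_{v-1/2}^{v+1/2}|B|^2du\le C\mathcal E(r,L)$. Since $|w_j|=e^{(u_L(\xi_j)-L)/2}$,

$$\Bigl|\frac{w-w_j}{w+\overline{w_j}}\Bigr|^2\ge\Bigl(\frac{w-|w_j|}{w+|w_j|}\Bigr)^2=e^{-G(u-u_L(\xi_j))}.$$

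Jensen's inequality on the unit interval $|u-v|\le1/2$ completes the proof. ∎

## 4 Optimality of the DE formula

Section 4.1 bounds the discretization error of the DE formula with a constant independent of the eigenvalue. Section 4.2 compares the DE formula with the best approximants, and Section 4.3 shows that its number of abscissas is optimal.

We substitute $t=e^{\psi(x)}$ in (1.1), where $\psi(x)=\frac\pi2\sinh x$. This gives the transformed integral of [16]. Put

$$\mu=\min\{\alpha,1-\alpha\},\qquad F(\zeta)=\frac{\sin(\alpha\pi)}\pi\,\frac{e^{\alpha\zeta}}{1+e^\zeta},\qquad g_s(x)=F(\psi(x)-s)\,\psi'(x).$$

Then $\int_{\mathbb R}g_s=1$. The DE formula with mesh size $h$ and $2N+1$ abscissas is the positive formula given by

$$e^{-\alpha s}r(e^s)=h\sum_{k=-N}^Ng_s(kh). \tag{4.1}$$

### 4.1 Discretization error

For $0<y<\pi/2$, the function $\psi$ maps the strip $0<\operatorname{Im}x<y$ conformally onto the region between the real axis and the graph $\Gamma_y$ of

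$$\eta_y(\xi)=\Bigl(\frac{\pi^2}4\sin^2y+\xi^2\tan^2y\Bigr)^{1/2}.$$

The function $\eta_y$ is Lipschitz with constant $\tan y$. The condition $\eta_d(s)\le\pi$ below says that $d$ is at most the distance $d_0(e^s)$ of the poles of $g_s$ from the real axis, which was found in [16]. Equality is allowed. We handle a nearby pole by crossing it and taking its residue, a device also used in [13].

**Lemma 4.1.** If $0<d\le\pi/4$ and $\eta_d(s)\le\pi$, then for every $h>0$,

$$\Bigl|h\sum_{k\in\mathbb Z}g_s(kh)-1\Bigr|\le\frac{C}{e^{2\pi d/h}-1}.$$

*Proof.* Let $Q(x)=1/(e^{-2\pi ix/h}-1)$. For $\operatorname{Im}x\ge d$ we have $|Q(x)|\le1/(e^{2\pi d/h}-1)$. By Poisson summation, the error is $2\operatorname{Re}\int g_sQ\,dx$, taken along a horizontal line slightly above the real axis. We move this line to $\operatorname{Im}x=y$ with $d\le y<\pi/2$. This is allowed because $g_s$ decays double exponentially in every closed substrip of $|\operatorname{Im}x|<\pi/2$.

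The poles of $F(\zeta-s)$ are $s+(2j+1)\pi i$, $j\in\mathbb Z$, and their residues have modulus $\sin(\alpha\pi)/\pi$. We choose $y$ as follows.

- If $\eta_d(s)\le0.9\pi$, take $y=d$. No pole is crossed.
- Otherwise, take $\tan y=2\tan d$. Since $\tan d\le1$, we have $2\sqrt{2/5}\le\sin y/\sin d\le2$, and so $1.1\pi\le\eta_y(s)\le2\pi$. Only the pole $s+\pi i$ is crossed. Its preimage under $\psi$ has imaginary part at least $d$, so its contribution satisfies the claimed bound.

In both cases $\Gamma_y$ has slope at most $2$ and stays at distance at least $0.1\pi/\sqrt5$ from all poles. Therefore $|F(\zeta-s)|\le Ce^{-\mu|\operatorname{Re}\zeta-s|}$ on $\Gamma_y$, and

$$\int_{\operatorname{Im}x=y}|g_s(x)|\,|dx|=\int_{\Gamma_y}|F(\zeta-s)|\,|d\zeta|\le C.$$

Together with the bound on $Q$, this proves the lemma. ∎

### 4.2 Comparison with the best approximants

**Theorem 4.1.** For $n\ge1$, let $r_n$ be the DE formula (4.1) with

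$$h=\frac2n,\qquad N=\Bigl\lceil\frac n2\operatorname{asinh}\frac{8n}{\pi\mu}\Bigr\rceil.$$

It has $n\log n+n\log(16/(\pi\mu))+O(1)$ abscissas, and

$$\mathcal E(r_n,L)\le CE_n(L)\qquad\text{for all }L\ge\tfrac12\log200,$$

where $C$ depends only on $\alpha$.

*Proof.* The count follows from the definition of $N$. Since $L\ge2.64$, (2.1) gives $\Phi(L)\le\pi^2/(L+1.37)<3$. By (3.6), it therefore suffices to prove

$$\mathcal E(r_n,L)\le Ce^{-n\Phi(L)}. \tag{4.2}$$

First, suppose that $L\le n$ and $|s|\le L$. Put $d=\pi/(L+1.37)$, which is less than $\pi/4$. From $\cot^2d\ge d^{-2}-2/3$, we get

$$\pi^2\cot^2d\ge(L+1.37)^2-\frac{2\pi^2}3\ge L^2+\frac{\pi^2}4.$$

The last inequality holds for $L\ge2.62$. Hence $\eta_d(s)^2\le(L^2+\pi^2/4)\tan^2d\le\pi^2$, and Lemma 4.1 applies. The exponent $2\pi d/h=\pi^2n/(L+1.37)$ is at least $n\Phi(L)$ and at least $1$. Thus the discretization error is at most $Ce^{-n\Phi(L)}$.

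For the truncation error, note that $\psi(Nh)\ge4n/\mu$ and that $F(\zeta)\le e^{-\mu|\zeta|}$ for real $\zeta$. The function $\psi'e^{-\mu\psi}$ decreases on $[Nh,\infty)$, because $\psi''<\psi'$ and $\mu\psi'\ge1$ there. Therefore

$$h\sum_{|k|>N}g_s(kh)\le2e^{\mu n}\int_{Nh}^\infty\psi'e^{-\mu\psi}\,dx\le\frac2\mu e^{-3n}.$$

This proves (4.2) for $L\le n$.

Next, suppose that $L>n$. Then $e^{-n\Phi(L)}\ge e^{-\pi^2}$, so we only need to bound (4.1) uniformly in $s$. If $|k|\le N$ and $|x-kh|\le h/2$, then $\psi'(x)\le Cn$, and hence $|\psi(x)-\psi(kh)|\le C$. The logarithmic derivatives of $F$ and $\psi'$ have modulus at most $1$ on $\mathbb R$. It follows that $g_s(kh)\le Cg_s(x)$. Integrating in $x$ and summing in $k$, we find that (4.1) lies between $0$ and $C\int g_s=C$. ∎

**Remark 4.1.** Doubling $n$ halves the mesh and extends the truncation interval, so $r_{2n}$ reuses every linear solve of $r_n$. The estimate of Theorem 4.1 thus holds at each level of a nested refinement.

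### 4.3 The minimal number of abscissas

**Theorem 4.2.** There is a constant $\Theta_0$, depending only on $\alpha$, such that for every $\Theta\ge\Theta_0$ and every unbounded interval $\mathcal J\subset(0,\infty)$,

$$M_n(\mathcal J)=n\log n+O(n).$$

The lower bound holds for every $\Theta\ge1$. If $\mathcal J\subset[\frac12\log200,\infty)$, the DE formula of Theorem 4.1 attains the upper bound.

*Proof.* The upper bound follows from Theorem 4.1 in the case just mentioned, and from Lemma A.1 with $c=c_0$ in general.

For the lower bound, fix $L_0\in\mathcal J$, and suppose that $r\in\mathcal R_m$ satisfies (1.2) on $\mathcal J$. By (2.2),

$$\delta_r(s)\le32\Theta\exp\bigl(-n\Phi(\max\{|s|,L_0\})\bigr).$$

Insert this in (3.5) with $L=n>L_0$, and divide by $\Phi(n)$. Using (3.4) and (2.1), we get

$$m+\frac12+\frac{\log(32\Theta/\sin(\alpha\pi))}{\Phi(n)}\ge\frac n{\pi^2}\int_{L_0}^n\Phi(s)\,ds\ge n\log\frac{n+\log4}{L_0+\log4}.$$

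Since $1/\Phi(n)=O(n)$, we conclude that $m\ge n\log n-O(n)$. ∎

## 5 Fixed shifts with adjustable weights

Once the shifted systems have been solved, changing the weights is inexpensive. This section determines how many shifts this freedom can save.

**Theorem 5.1.** If $\Theta_0=\Theta_0(\alpha)$ is sufficiently large, then for every $\Theta\ge\Theta_0$ and every unbounded interval $\mathcal J\subset(0,\infty)$,

$$S_n(\mathcal J)=n\log n-n\log\log\log n+O(n).$$

The lower bound holds for every $\Theta\ge1$, and the upper bound is attained with positive shifts.

*Proof.* Throughout the proof, $n$ is large.

First, we prove the lower bound. Suppose that $q$ has the property defining $S_n(\mathcal J)$ with degree bound $m$. List the zeros of $q$, together with $m-\deg q$ copies of $\infty$, as $\xi_1,\dots,\xi_m$. Put $\tau_j=\log|\xi_j|$ and $\bar G(\pm\infty)=0$. Let $c=\log\log n$. For $c\le|v|\le n$, define

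$$\Delta=8\log|v|+4c,\qquad L=|v|+\Delta,\qquad\ell=e^{-L}.$$

Then $L\in\mathcal J$ and $e^{-\Delta/4}=1/(v^2\log n)$. We claim that for each $\xi_j\notin[\ell,1/\ell]$,

$$\bar G(v-u_L(\xi_j))\le\bar G(v-\tau_j)+Ce^{-\Delta/4}. \tag{5.1}$$

There are three cases.

- If $|\tau_j|\le L-\Delta/2$, then $u_L(\xi_j)-\tau_j=\log|1-\ell/\xi_j|-\log|1-\ell\xi_j|=O(e^{-\Delta/2})$. The Hölder estimate for $\bar G$ gives (5.1).
- If $\tau_j>L-\Delta/2$ and $\xi_j$ is finite, then $|\xi_j-\ell|\ge|\xi_j|/2$ and $|1-\ell\xi_j|\le2|\xi_j|e^{-(L-\Delta/2)}$. Hence $u_L(\xi_j)\ge|v|+\Delta/2-\log4$. This also holds for $\xi_j=\infty$, since $u_L(\infty)=L$. The decay of $\bar G$ gives (5.1).
- If $\tau_j<-(L-\Delta/2)$, use $u_L(1/\xi)=-u_L(\xi)$ and the preceding case.

The approximant $p_L/q$ has no pole in $[\ell,1/\ell]$, and its poles are among the $\xi_j$. Combining (1.2), (2.2), Proposition 3.2, and (5.1), we obtain

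$$n\Phi(L)\le C+\sum_{j=1}^m\bar G(v-\tau_j)+\frac{Cm}{v^2\log n}.$$

Integrate this over $c\le|v|\le n$. The right-hand side gives at most $Cn+2\pi^2m+Cm/\log n$. By (2.1) and $1/(v+x)\ge1/v-x/v^2$, the left-hand side gives at least

$$2\pi^2n\int_c^n\Bigl(\frac1v-\frac{8\log v+4c+\log4}{v^2}\Bigr)dv\ge2\pi^2n\Bigl(\log\frac nc-C\Bigr).$$

Hence $m(1+C/\log n)\ge n\log(n/c)-Cn$, which is the required bound.

Next, we prove the upper bound. Take the formula of Lemma A.1 with $c=\frac14\log\log n$. It has $m=n\log n-n\log\log\log n+O(n)$ shifts $t_j>0$ and satisfies (1.2) for $L\ge c$. For $L<c$, we construct new weights by the standard rational approximation of the Cauchy kernel (cf. [4, 10]). Define

$$W(z)=\prod_{j=1}^m\frac{(t_j+\cosh L)z-1-t_j\cosh L}{(z+t_j)\sinh L}.$$

Each factor maps $[e^{-L},e^L]$ onto $[-1,1]$. At $z=-t\le0$, its numerator has modulus at least $(t+t_j)\cosh L$. Thus $|W|\le1$ on $[e^{-L},e^L]$, and $|W(-t)|\ge\coth^mL$ for $t\ge0$. Let

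$$r(\lambda)=\frac{\sin(\alpha\pi)}\pi\int_0^\infty\frac{\lambda\,t^{\alpha-1}}{\lambda+t}\Bigl(1-\frac{W(\lambda)}{W(-t)}\Bigr)dt.$$

For each $t$, the integrand is a linear combination of the functions $\lambda/(\lambda+t_j)$. The integral converges absolutely in the uniform norm on $[e^{-L},e^L]$, so $r$ is also such a combination. Comparison with (1.1) gives $\mathcal E(r,L)\le\tanh^mL$.

The behavior of $\Phi$ at $0$ and $\infty$ shows that $\Phi(L)\le Ce^{2L}\log\coth L$ for all $L>0$. For $L<c$ we have $e^{2L}\le\sqrt{\log n}$, while $m\ge\frac12n\log n$. Therefore $m\log\coth L\ge(n+\frac12)\Phi(L)$. By (3.6), $\mathcal E(r,L)\le E_n(L)/\sin(\alpha\pi)$. ∎

**Remark 5.1.** The lower bound also applies when the weights depend on $A$ and $\boldsymbol b$. Suppose that $q$ has no positive zeros, and fix $L$. By Kolmogorov's characterization, the best uniform approximation to $1$ by the functions $\lambda^{-\alpha}p/q$ is also best, with the same error, in a weighted least-squares norm. This norm is supported on finitely many extreme points $\lambda_i$, with positive weights $\theta_i$ summing to $1$. Take $A=\operatorname{diag}(\lambda_i)$ and $b_i=\sqrt{\theta_i}\,\lambda_i^{-\alpha}$. Then no vector $p(A)q(A)^{-1}\boldsymbol b$ has a smaller relative error in the 2-norm. Thus, in the worst case, a rational Krylov method with prescribed poles needs as many shifts as the DE formula, to leading order.

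## 6 The exact overhead on a bounded range of condition numbers

When the condition number is bounded, the overhead $M_n/n$ has a finite limit. Define

$$R(L)=\int\Phi(|s|)\,d\gamma_L(s)=\frac1{2\pi\mathsf K(e^{-L})}\int_0^L\frac{\Phi(s)\,ds}{\sqrt{(1-e^{s-L})(1-e^{-s-L})}}. \tag{6.1}$$

By (2.1), $\Phi(s)=\pi^2/s+O(s^{-2})$ as $s\to\infty$. Also, $\mathsf K(e^{-L})=\pi/2+O(e^{-2L})$. Hence $R(L)=\log L+O(1)$ as $L\to\infty$. For $\kappa_1=e^{2L}=10^{16}$, the largest condition number plotted in [16], its value is about $2.8$.

Proposition 3.1 will show that $R(L)$ is a lower bound on the overhead. It is attained because the optimal speed curve is itself the potential of a positive measure.

**Lemma 6.1.** For each $L>0$, there is a positive measure $\nu$ on $[-L,L]$ of mass $R(L)-1$ such that

$$G(s)+(G*\nu)(s)=\Phi(|s|)\qquad(|s|\le L).$$

Moreover, $G*\nu$ is continuous and positive on $[-L,L]$.

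*Proof.* Continue $\mathsf K(\lambda)/\mathsf K'(\lambda)$ analytically from $(0,1)$ to the upper half-plane, where $\lambda^2\ne0,1$. The function $i\mathsf K/\mathsf K'$ is an inverse of the elliptic modular function, evaluated at $1-\lambda^2$. Therefore $U=2\pi\operatorname{Re}(\mathsf K/\mathsf K')$ is positive and harmonic in the upper half-plane.

For $\lambda>1$, the reciprocal-modulus transformation [5, Sect. 19.7] gives

$$\frac{\mathsf K}{\mathsf K'}(\lambda+i0)=\frac{\mathsf K}{\mathsf K'}(1/\lambda)+i.$$

Thus the imaginary part of $\mathsf K/\mathsf K'$ is constant on each of $(0,1)$ and $(1,\infty)$. By Schwarz reflection, $U$ extends to a positive harmonic function on $\Omega\setminus\{1\}$, and $U(e^s)=\Phi(|s|)$ for $s\ne0$.

Let $g_\Omega$ be the Green function of $\Omega$. By Bôcher's theorem and $\Phi(s)=2\log(1/s)+O(1)$, the function $U_0=U-2g_\Omega(\cdot,1)$ is harmonic in all of $\Omega$. It is nonnegative by the minimum principle. Since $\Phi$ decays more slowly than $G$, it is not identically zero, and so it is positive.

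Let $U_1$ solve the Dirichlet problem in $\Omega\setminus[e^{-L},e^L]$, with values $U_0$ on the interval and $0$ on $\partial\Omega$. Then $U_1\le U_0$, with equality on the interval. Hence $U_1$ is superharmonic in $\Omega$. By the Riesz representation theorem, it is the Green potential of a positive measure on the interval. In the variable $s$, this says that $U_0(e^s)=(G*\nu)(s)$ for $|s|\le L$, with $\nu\ge0$.

Finally, integrate $G+G*\nu=\Phi(|\cdot|)$ against $\gamma_L$. By (3.4), we get $1+\nu(\mathbb R)=R(L)$. ∎

**Theorem 6.1.** For every fixed $L>0$, $\alpha\in(0,1)$, and $\Theta\ge1$,

$$nR(L)-O(1)\le M_n((0,L])\le nR(L)+o(n).$$

The upper bound is attained by positive formulas.

*Proof.* If $r\in\mathcal R_m$ satisfies (1.2) on $(0,L]$, then $\delta_r(s)\le32\Theta e^{-n\Phi(|s|)}$ for $0<|s|\le L$. Inserting this in (3.5) and dividing by $\Phi(L)$ gives

$$m\ge nR(L)-\frac12-\frac{\log(32\Theta/\sin(\alpha\pi))}{\Phi(L)}.$$

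For the upper bound, take $\nu$ from Lemma 6.1 and fix $\epsilon>0$. By Dini's theorem, $G_T*\nu\to G*\nu$ uniformly on $[-L,L]$ as $T\to\infty$. Choose $T$ such that $(1+2\epsilon)\,G_T*\nu\ge(1+\epsilon)\,G*\nu$ there.

Apply Lemma 2.1 with $p=n+1$ and the measure $(1+2\epsilon)n\nu$. The resulting formula has at most $(1+2\epsilon)nR(L)+1$ abscissas. Since $G*\nu$ has a positive minimum on $[-L,L]$, for large $n$ and all $|s|\le L$ we have

$$\delta_r(s)\le4e^{T-(n+1)G(s)-(1+\epsilon)n(G*\nu)(s)}\le\sin(\alpha\pi)\,e^{-(n+1/2)\Phi(|s|)}.$$

Because $\Phi$ is decreasing, (3.6) gives $\mathcal E(r,L')\le E_n(L')$ for every $L'\in(0,L]$. Letting $\epsilon\to0$ completes the proof. ∎

## 7 Conclusion

We determined the cost of computing $A^\alpha$ for HPD matrices with a formula that does not depend on the width of the spectral interval $[\kappa^{-1/2},\kappa^{1/2}]$. Matching the best approximants of degree $n$ for all $\kappa$, up to a sufficiently large constant factor, requires $n\log n+O(n)$ abscissas. For $\kappa\ge200$, the DE formula achieves this count. Adjusting the weights afterwards saves only $n\log\log\log n+O(n)$ shifts. On a bounded range of condition numbers, the asymptotic overhead is exactly the integral (6.1).

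These results are asymptotic in $n$, and we have not optimized the constants or tested the formulas numerically. Explicit constants and the corresponding problem for nonnormal matrices remain for future work.

## Appendix A. Formulas for the range $L\ge c$

**Lemma A.1.** There is an absolute constant $c_0\ge1$ with the following property. For $c_0\le c\le n$, there is a positive formula $r$ with $n\log(n/c)+O(n)$ abscissas such that

$$\mathcal E(r,L)\le CE_n(L)\qquad\text{for all }L\in(0,c_0]\cup[c,\infty).$$

The constants are independent of $c$ and $n$.

*Proof.* For an absolute constant $D$ chosen below, define

$$\epsilon(t)=t^{-1/2}+(t/n)^{1/2},\qquad\varrho(t)=\frac n{2t}\bigl(1+D\epsilon(t)\bigr).$$

The function $\varrho$ is decreasing, and $\varrho(\theta t)\ge\theta^{-3/2}\varrho(t)$ for $\theta\ge1$. Let $\nu$ have density $\varrho(\max\{|t|,c\})$ on $[-2n,2n]$. Direct integration gives $\nu(\mathbb R)=n\log(n/c)+O(n)$. Apply Lemma 2.1 to $\nu$, with

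$$p=\Bigl\lceil\bigl(n+\tfrac12\bigr)\sup_{0<L\le c_0}\frac{\Phi(L)}{G(L)}\Bigr\rceil=O(n).$$

For $L\le c_0$, we have $\mathcal E(r,L)\le4e^{-pG(L)}\le4e^{-(n+1/2)\Phi(L)}$, and (3.6) gives the claim. For $L\ge c$, we have $\Phi(L)\le\Phi(c_0)$. By (3.6) and (2.1), it then suffices to prove

$$\mathcal E(r,L)\le Ce^{-\pi^2n/L}. \tag{A.1}$$

If $L>n/c_0$, this follows from $\delta_r\le4$.

Suppose that $c\le L\le n/c_0$ and $|s|\le L$. Put $T=(n/L)^{1/2}$ and $\epsilon=\epsilon(L)$. On $|t-s|\le\sqrt L$, the density of $\nu$ is at least $\varrho(L+\sqrt L)\ge(1-\frac32L^{-1/2})\varrho(L)$. The exponential tail and the logarithmic singularity of $G$ give

$$\int_{|x|\le\sqrt L}G_T(x)\,dx\ge2\pi^2-Ce^{-\sqrt L/2}-Ce^{-T/2}\ge2\pi^2-C\epsilon,$$

with absolute constants. Hence there is an absolute constant $C_1\ge1$, independent of $D$ and $c_0$, such that

$$(G_T*\nu)(s)\ge\frac{\pi^2n}L(1+D\epsilon)(1-C_1\epsilon)\qquad\text{whenever }C_1\epsilon\le\tfrac12.$$

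Take $c_0=16C_1^2$ and $D=2C_1+2$. Then $C_1\epsilon\le2C_1c_0^{-1/2}=1/2$, and $(1+D\epsilon)(1-C_1\epsilon)\ge1+\epsilon$. Since $T\le n\epsilon/L$, we obtain $(G_T*\nu)(s)-T\ge\pi^2n/L$. Lemma 2.1 now gives (A.1). ∎
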